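# How Much Can More Clients Help? The Minimax Error of Performative Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative federated learning, each client's data respond to the deployed model. Zheng et al. add an $\epsilon$-fraction of model-independent contamination and prove that their algorithm, ProFL, reaches a neighborhood of the performative optimal point. We determine how small this neighborhood can be made with $N$ heterogeneous clients, each supplying $n$ samples and responding with strength at least $\gamma$. In a Gaussian pricing model, the minimax excess risk is a parametric term plus
$$\epsilon^2\exp\!\Big(-\Theta\big(\sqrt{n\gamma^2\log(e+N\epsilon^2)}\big)\Big).$$
For weak responses and small $\epsilon$, the constant in the exponent is exactly $2$. If the direction of the response is known, the exponent has order $(n\gamma^2)^{1/4}\log^{3/4}(e+N\epsilon^2)$ instead. Hence a federation can remove the contamination bias even when no client can detect its own response, but the error then falls more slowly than any power of $N$. The lower bounds hold for adaptive algorithms that see all raw data. The upper bound extends, with a remainder polynomially small in $N$, to nonlinear responses under the Polyak–Łojasiewicz condition.

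## 1 Introduction

Federated learning (FL) trains one model on data held by many clients. Its statistical appeal is that small local datasets compensate for one another. With $N$ clients and $n$ samples each, the excess risk of a strongly convex problem typically scales as $1/(Nn)$.

In performative prediction, deploying a model changes the data, as when a price changes demand. The goal is the *performative optimal* (PO) point, which minimizes the risk under the distribution that the model itself induces.

Zheng et al. (2024) study this goal in FL with contaminated local data. Their Theorem 1 gives convergence to a neighborhood of the PO point. The bound grows with the contamination that survives filtering, and it does not improve with $N$. We ask how far any algorithm can improve it.

Two effects compete. The contamination in their model stays fixed while the clean data move, so a client can separate the two by varying the model. However, the separation requires dividing by that client's own response, which is noisy when local data are scarce. The resulting bias does not average out across clients. We quantify how much of it can be removed.

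### 1.1 Related Work

Perdomo et al. (2020) introduced performative prediction, and Izzo et al. (2021) and Miller et al. (2021) gave methods for finding the PO point. Federated versions appear in Jin et al. (2023) and Qian et al. (2026). Pollatos et al. (2025) treat contamination in performative reinforcement learning. The work closest to ours is Zheng et al. (2024), which proves no lower bound.

For static Gaussian data, contamination forces a squared error of order $\epsilon^2$ (Huber, 1964; Chen et al., 2018). Our Lemma 1 is that classical construction. Tian et al. (2026) and Ng et al. (2026) give minimax bounds for static problems in which whole tasks or batches are corrupted. The use of a covariate to identify a mixture component is familiar from mixtures of regressions (e.g., Vandekerkhove, 2011).

Our method pairs moment-matching priors with unbiased estimates of polynomials. It is due to Lepski et al. (1999) and Cai and Low (2011), and Polyanskiy and Wu (2019) explain the underlying duality. The closest technical precedent is Wu and Yang (2019), who use Chebyshev polynomials across a gap to obtain a stretched-exponential rate for support-size estimation. In instrumental variables, Andrews and Armstrong (2017) show that a known sign permits unbiased estimation of a ratio, although with infinite variance.

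These estimation results concern fixed experiments. Here the learner designs the experiment adaptively, and each client has an unknown contamination distribution. To our knowledge, the rates below are new.

### 1.2 Contributions

- **A lower bound for all algorithms.** With weakly responding clients, the excess risk cannot decay polynomially in $N$, even for a scalar, strongly convex problem (Theorem 1).
- **A matching algorithm.** One round with two numbers per client attains the bound, up to constant factors and the constant in the exponent (Theorem 2). We find that constant when the direction is unknown, responses are weak and $\epsilon\to0$ (Theorem 3).
- **Non-convex objectives.** The same exponents govern nonlinear Gaussian responses under the Polyak–Łojasiewicz (PL) condition (Theorem 4).

## 2 System Model

### 2.1 Performative Prediction Model

Deploying $\theta\in\Theta$ at client $i$ induces a distribution $D_i(\theta)$. The point $\theta^{\rm PO}$ minimizes
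$$\mathcal L(\theta)=\frac1N\sum_{i=1}^N\mathcal L_i(\theta),\qquad \mathcal L_i(\theta)=\mathbb E_{Z\sim D_i(\theta)}\,\ell(Z;\theta).$$

Our main example is the dynamic-demand pricing model of Zheng et al., with a ridge penalty:
$$\Theta=[-1,1],\qquad D_i(\theta)=\mathcal N(\mu_i-\gamma_i\theta,1),\qquad \ell(z;\theta)=\tfrac12\theta^2-\theta z.$$
We assume $|\mu_i|\le1/2$ and $\gamma\le|\gamma_i|\le1/4$. The direction is *known* if every $\gamma_i$ is required to be positive, as in their case study. It is *unknown* if both signs are allowed. With bars denoting client averages,
$$\mathcal L(\theta)=(\tfrac12+\bar\gamma)\theta^2-\bar\mu\theta,\qquad \theta^{\rm PO}=\frac{\bar\mu}{1+2\bar\gamma}.\tag{1}$$

### 2.2 Data Contamination Model

As in Zheng et al., client $i$ draws samples from
$$P_i(\theta)=(1-\epsilon_i)D_i(\theta)+\epsilon_iQ_i,$$
where $\epsilon_i\le\epsilon$ and $Q_i$ are unknown and do not depend on $\theta$. Their guarantee depends on the Wasserstein distance between $Q_i$ and the clean data. We assume a moment bound, which in the pricing model is $\mathbb E_{Q_i}Z^4\le30$. Dropping this assumption only enlarges the class, so our lower bounds remain valid without it.

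### 2.3 Research Objectives

An algorithm repeatedly chooses a client and a model and receives a fresh sample. It may randomize and use all earlier samples from all clients, but it may take at most $n$ samples per client. It knows $\epsilon$ and $\gamma$. For the pricing model, define
$$\mathcal R=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\big[\mathcal L(\hat\theta)-\mathcal L(\theta^{\rm PO})\big].$$

The results involve the local signal-to-noise ratio $s$, a logarithmic federation size $\Lambda$, and an exponent $\mathcal E$:
$$s=n\gamma^2,\qquad \Lambda=\log(e+N\epsilon^2),\qquad
\mathcal E=\begin{cases}s^{1/2}\Lambda^{1/2}&\text{unknown direction},\\ s^{1/4}\Lambda^{3/4}&\text{known direction}.\end{cases}$$
Throughout, $0<\epsilon\le1/2$, $0<\gamma\le1/4$ and $n\ge\max\{18,\Lambda\}$. The last condition allows $N$ to be exponential in $n$. Positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

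## 3 Algorithm Design

### 3.1 Motivation: Clean Parameters as Ratios

Fix a client and let $w=1-\epsilon_i$. Let $Z_-,Z_0,Z_+$ be independent samples at $\theta=-1,0,1$. The contamination cancels in
$$u=\mathbb E\frac{Z_--Z_+}2=w\gamma_i,\quad v=\mathbb E\frac{Z_-^2-Z_+^2}4=u\mu_i,\quad v'=\mathbb E\frac{Z_-^2+Z_+^2-2Z_0^2}2=u\gamma_i.\tag{2}$$
Thus $\mu_i=v/u$ and $\gamma_i=v'/u$. The uncorrected means $y=\mathbb EZ_0$ and $u$ satisfy $|y-\mu_i|\le3\epsilon$ and $|u-\gamma_i|\le\epsilon$.

Averaging at the server reduces variance but not bias. Each client should therefore estimate $1/u$ with very small bias, even at the price of a large variance.

### 3.2 Estimation of a Reciprocal

Let $T_K$ be the Chebyshev polynomial of degree $K$.

**Algorithm 1 (Reciprocal Estimate).** *Input:* samples $U_1,\dots,U_m$, a gap $a\in(0,1]$, and an integer $1\le K\le m/2$.

1. Set $a'=a$ if the direction is unknown, and $a'=\max\{a,K/m\}$ if it is known.
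2. Form the polynomials
$$H(x)=\frac{T_K\big(1-(x-a)(x+a')/8\big)}{T_K(1+aa'/8)},\qquad h(x)=\frac{1-H(x)}x.$$
3. In $h$, replace each $x^j$ by the average of $\prod_{t\in S}U_t$ over all $j$-element sets $S$. Return the result $\hat h$.

The subroutine is intended for samples whose mean and standard deviation are at most $1$ in magnitude. If they are bounded by a known constant $B\ge1$ instead, we run it on $U_t/B$ with $a=\gamma/(2B)$ and divide the output by $B$.

### 3.3 The Federated Algorithm

**Algorithm 2 (Debiased Averaging).**

1. Each client collects six independent batches of $m=\lfloor n/18\rfloor$ triples $(Z_-,Z_0,Z_+)$.
2. Five batches give sample means $\hat y,\hat u,\hat u',\hat v,\hat v'$ for $y,u,u,v,v'$. The sixth gives $\hat h$, using $U=(Z_--Z_+)/2$ and $K=\lfloor c_0\sqrt{m\Lambda}\rfloor$.
3. The client sends
$$\hat\mu_i=\hat y+(\hat v-\hat y\hat u)\hat h,\qquad \hat\gamma_i=\hat u'+(\hat v'-\hat u'\hat u)\hat h.$$
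4. The server averages the messages, clips the averages to $[-\frac12,\frac12]$ and $[-\frac14,\frac14]$, and substitutes them in (1).

Here $c_0$ is a small constant. If $Ns\epsilon^2\le1$, or if $\mathcal E$ is below a large constant $\mathcal E_0$, clients set $\hat h=0$. The server needs only sums, so secure aggregation applies.

## 4 Performance Analysis

Theorems 1–3 concern the pricing model. Theorem 4 uses the following more general assumptions. Proofs are in the Appendix.

**Assumption 1 (Regularity).** $\Theta=[-1,1]^d$ and $D_i(\theta)=\mathcal N(f_i(\theta),I_p)$. Each $f_i$ is $C^2$, and $f_i$ and its first two derivatives are bounded by $A$. The gradient $\nabla_\theta\ell$ is $A$-Lipschitz in $(z,\theta)$. Also $\|\nabla_\theta\ell(0;\theta)\|\le A$, $|\ell(z;\theta)|\le A(1+\|z\|^2)$ and $\mathbb E_{Q_i}\|Z\|^4\le A$.

**Assumption 2 (PL condition).** $\mathcal L$ is $A$-smooth. For some $\rho\in(0,A]$ and all $\theta\in\Theta$,
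$$\tfrac12\|\nabla\mathcal L(\theta)\|^2\ge\rho\big(\mathcal L(\theta)-\mathcal L(\theta^{\rm PO})\big),\qquad \theta-\nabla\mathcal L(\theta)/A\in\Theta.$$

**Assumption 3 (Response).** There are known models $\vartheta_1,\vartheta_2,\vartheta_3\in\Theta$ and a known unit vector $\nu$ such that $|\nu^\top(f_i(\vartheta_j)-f_i(\vartheta_k))|\ge\gamma$ for all $i$ and all $j<k$. The direction is *known* if this holds without the absolute value.

The pricing model satisfies these assumptions with $A=30$, $\rho=1/2$ and $(\vartheta_1,\vartheta_2,\vartheta_3)=(-1,0,1)$.

### 4.1 Indistinguishability and Estimation Error

Let $\phi$ be the standard normal density. Call a sensitivity $g$ *admissible* if the class under study allows $\gamma_i=g$.

**Lemma 1 (Hidden intercept).** Let $0<\beta\le\epsilon$ and $w=1-\epsilon$. There are a density $p_0$ and distributions $Q_\pm$, with fourth moments at most $30$, such that a client with $\mu_i=b=\pm\beta$, $\gamma_i=g$, $\epsilon_i=\epsilon$ and $Q_i=Q_\pm$ has sample density
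$$p_{b,g}(z\mid\theta)=p_0(z)+w\big[\phi(z-b+g\theta)-\phi(z-b)\big].\tag{3}$$

At $g=0$, the density (3) does not depend on $b$. That sensitivity is not admissible, but a signed mixture of admissible ones can imitate it.

**Lemma 2 (Extrapolation weights).** Let $k\ge1$ and $\lambda>\gamma$. There is a finitely supported signed measure $\sigma$, with total variation $1$ and mass $\kappa>0$, such that $\int q\,d\sigma=\kappa q(0)$ for all polynomials $q$ up to the following degree.

- (a) With support in $[\gamma,\lambda]$, the degree is $k$ and $\kappa\ge\exp(-2k\operatorname{artanh}\sqrt{\gamma/\lambda})$.
- (b) With support in $\{\gamma\le|g|\le\lambda\}$, the degree is $2k$ and $\kappa\ge\exp(-2k\operatorname{artanh}(\gamma/\lambda))$.

A *policy* for one client is a sequence of measurable rules $\theta_t=\theta_t(z_1,\dots,z_{t-1})\in\Theta$. Under a fixed policy, the client's samples have density $\mathbf p_{b,g}=\prod_{t=1}^np_{b,g}(z_t\mid\theta_t)$.

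**Lemma 3 (Reduction to one client).** Take $\beta=\epsilon$. Let $\pi_\pm$ be finitely supported priors on pairs $(b,g)$ with $|b|=\epsilon$ and $g$ admissible, and let $\mathbf m_\pm=\int\mathbf p_{b,g}\,d\pi_\pm$. Suppose that $\mathbb E_{\pi_\pm}b=\pm\epsilon\kappa$ with $\kappa\ge\sqrt{32/N}$, and that $\chi^2(\mathbf m_+\|\mathbf m_-)\le1/(8N)$ for every policy. Then $\mathcal R\ge\epsilon^2\kappa^2/48$.

**Lemma 4 (Error of the reciprocal estimate).** Let the inputs of Algorithm 1 be i.i.d. with mean $u$ and variance at most $1$. Suppose $a\le|u|\le1$, with $u>0$ if the direction is known. Then $\mathbb E[u\hat h]=1-H(u)$, and
$$|H(u)|\le2e^{-K\sqrt{aa'}/3},\qquad \operatorname{Var}(u\hat h)\le\frac C{ma^2}\Big(1+e^{CK^2/m-K\sqrt{aa'}/3}\Big).$$

### 4.2 Minimax Analysis

Write $\mathcal R_0=\frac1{Nn}+\min\{\epsilon^2,\frac1{Ns}\}$ for the parametric part of the rate.

**Theorem 1 (Lower bound).** For either assumption on the direction,
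$$\mathcal R\ge c\big(\mathcal R_0+\epsilon^2e^{-C\mathcal E}\big).$$

**Theorem 2 (Upper bound).** On every instance, the expected excess risk of Algorithm 2 is at most
$$C\big(\mathcal R_0+\epsilon^2e^{-c\mathcal E}\big).$$

*Discussion of Theorems 1 and 2.* The exponential term arises from contamination and heterogeneity together. Without contamination the rate is $1/(Nn)$. Identical clients can be pooled into one client with $Nn$ samples, and the rate is then $\mathcal R_0$.

Substituting for $\mathcal E$ gives the following regimes.

**Corollary 1.** Let $N\epsilon^2\to\infty$.

1. With unknown direction, $\mathcal R=o(\epsilon^2)$ if and only if $s\Lambda\to\infty$. With known direction, the condition is $s\Lambda^3\to\infty$.
2. If $s=o(\Lambda)$, then $\mathcal R=\epsilon^2(N\epsilon^2)^{-o(1)}$.
3. If $s\ge C\Lambda$, then $\mathcal R\asymp1/(Ns)$.

**Theorem 3 (Exact exponent).** Let the direction be unknown. If $\epsilon\to0$, $\Lambda/n\to0$, $s/\Lambda\to0$ and $s\Lambda\to\infty$, then
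$$\mathcal R=\epsilon^2\exp\!\big(-(2+o(1))\sqrt{s\Lambda}\big).$$

**Theorem 4 (PL objectives).** Under Assumptions 1–3 and for $n\ge C$, there is an algorithm using $O(\log N)$ rounds with
$$\mathbb E\big[\mathcal L(\hat\theta)-\mathcal L(\theta^{\rm PO})\big]\le C\big(\epsilon^2e^{-c\mathcal E}+\gamma^{-1}N^{-1/3}\big).$$
The constants depend only on $A,\rho,d,p$.

*Discussion of Theorem 4.* If $s\le\Lambda$ and $\gamma,\epsilon\ge N^{-1/10}$, the remainder is at most $\epsilon^2N^{-1/30}\le C\epsilon^2e^{-\mathcal E/30}$. The bound then matches the lower bound for scalar pricing. In this range, nonlinearity and non-convexity affect only the constants.

### 4.3 Discussion

**Limits on improving ProFL.** Gradient filtering, clustering of Jacobians and adaptive sample sizes within the budget $n$ are all allowed in Section 2.3. None of them yields a polynomial speedup in $N$ when $s=o(\Lambda)$. For fixed $s$ and large $M$, reaching excess risk $\epsilon^2/M$ takes $\epsilon^{-2}\exp(\Theta(\log^2M))$ clients with unknown direction, and $\epsilon^{-2}\exp(\Theta(\log^{4/3}M))$ with known direction.

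**Room for improving ProFL.** When $s\to0$, a client with sensitivity $\gamma$ cannot distinguish its data from data that ignore the model. By Corollary 1, a sufficiently large federation of such clients still beats the static $\epsilon^2$ barrier.

## 5 Conclusion and Future Work

We characterized how the error of contaminated performative FL depends on the number of clients. Linear speedup returns once $n\gamma^2$ reaches a constant multiple of $\log(N\epsilon^2)$. Well below that level, the gain from additional clients is subpolynomial and depends on whether the direction of the response is known.

Several questions remain. Our upper bounds assume Gaussian clean data with known covariance and a fourth moment for $Q_i$. They do not cover the mixture or contribution dynamics of Zheng et al. We have not found the exact constant for known direction, and the remainder in Theorem 4 is not optimized.

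## Appendix A: Proofs

For a positive density $p$, write $\|F\|_p^2=\int|F|^2/p$.

### A.1 Proof of Theorem 1

We use two facts. First, for $b=\pm\beta$ and admissible $g$, we have $p_{b,g}(z\mid\theta)\ge\frac12\phi(z-x)$ with $|x|=|b-g\theta|\le1$. Second, by continuity and compactness,
$$\sup_{\zeta\in\mathbb C,\,|\zeta|\le2}\ \sup_{x\in[-1,1]}\int\frac{|\phi^{(j)}(z-\zeta)|^2}{\phi(z-x)}\,dz<\infty,\qquad j=1,2.\tag{4}$$

*Step 1: the term $\mathcal R_0$.* By (1),
$$\bar\mu\hat\theta\le0\quad\Longrightarrow\quad\mathcal L(\hat\theta)-\mathcal L(\theta^{\rm PO})\ge\bar\mu^2/3.\tag{5}$$
Give all clients the parameters $(\beta,\gamma)$ of Lemma 1, or give all of them $(-\beta,\gamma)$. The sample densities differ by
$$-w\int_{-\beta}^{\beta}\int_0^{\gamma\theta}\phi''(z-b+x)\,dx\,db.$$
By (4), their $\chi^2$ divergence is at most $C\beta^2\gamma^2$ for every $\theta$. The chain rule bounds the Kullback–Leibler (KL) divergence between the transcripts by $CNs\beta^2$.

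Take $\beta=\min\{\epsilon,c/\sqrt{Ns}\}$. Pinsker's inequality and (5) give $\mathcal R\ge c\min\{\epsilon^2,1/(Ns)\}$. Uncontaminated clients with $\mu_i=\pm1/(4\sqrt{Nn})$ give $\mathcal R\ge c/(Nn)$ in the same way.

*Step 2: complex parameters.* From now on take $\beta=\epsilon$, and set $R=\sqrt{\Lambda/n}\le1$. With $p_0$ held fixed, (3) defines $p_{b,g}$ for all complex $b,g$. It still integrates to $1$, and
$$p_{b,g}-p_0=wg\theta\int_0^1\phi'(z-b+xg\theta)\,dx.\tag{6}$$
Let $|b|\le1$ and $|g|\le R$. Let $p'=p_{b',g'}$, where $b'=\pm\epsilon$ and $g'$ is admissible with $|g'|\le R$. By (4) and (6), uniformly in $\theta$,
$$\|p_{b,g}\|_{p'}^2=1+\|p_{b,g}-p'\|_{p'}^2\le1+C_1R^2.$$
Write $\mathbf p'=\mathbf p_{b',g'}$. Integrating over $z_n,z_{n-1},\dots,z_1$ in turn gives, for every policy,
$$\|\mathbf p_{b,g}\|_{\mathbf p'}^2\le(1+C_1R^2)^n\le e^{C_1\Lambda}.$$

For fixed data, $\mathbf p_{b,g}$ is entire in $(b,g)$. By Cauchy's formula and Minkowski's inequality, its coefficient of $b^jg^l$ has norm at most $e^{C_1\Lambda/2}R^{-l}$. Put
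$$F(g)=\mathbf p_{\epsilon,g}-\mathbf p_{-\epsilon,g}=\sum_{l\ge0}F_l\,g^l.$$
Only odd $j$ contribute, and $F(0)=0$ by (3). Therefore
$$F_0=0,\qquad\|F_l\|_{\mathbf p'}\le3\epsilon\, e^{C_1\Lambda/2}R^{-l}.\tag{7}$$

*Step 3: two populations.* Suppose $\gamma\le R/16$. Apply Lemma 2 with $\lambda=R/4$ and $k=\lceil(C_1+2)\Lambda\rceil$, using (a) for known direction and (b) for unknown direction. Since $\gamma/R=\sqrt{s/\Lambda}$, both cases give $\kappa\ge e^{-C\mathcal E}$.

Under $\pi_\pm$, draw $g$ from $|\sigma|$ and set $b=\pm\epsilon\operatorname{sign}\sigma(\{g\})$. Then $\mathbb E_{\pi_\pm}b=\pm\epsilon\kappa$, and
$$\mathbf m_+-\mathbf m_-=\int F\,d\sigma=\sum_{l>k}F_l\int g^l\,d\sigma.$$
By (7), this has $\|\cdot\|_{\mathbf p'}$-norm at most $\epsilon e^{C_1\Lambda/2}4^{-k}$. Jensen's inequality gives $1/\mathbf m_-\le\int(1/\mathbf p')\,d\pi_-$. Hence
$$N\chi^2(\mathbf m_+\|\mathbf m_-)\le N\epsilon^2e^{C_1\Lambda}16^{-k}\le e^{(C_1+1)\Lambda}16^{-k}\le\tfrac18.$$
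If $N\kappa^2\ge32$, Lemma 3 yields $\mathcal R\ge c\epsilon^2e^{-C\mathcal E}$.

*Step 4: the remaining cases.* If $\gamma>R/16$, then $\mathcal E\ge\Lambda/16$. In that case, and also when $N\kappa^2<32$, we have $\epsilon^2e^{-C\mathcal E}\le32/N$ for a suitable $C$. Since $s\le1+\mathcal E^4\le25e^{\mathcal E}$, it follows that
$$\epsilon^2e^{-(C+1)\mathcal E}\le800\min\{\epsilon^2,1/(Ns)\}.$$
Step 1 therefore covers these cases. ∎

### A.2 Proof of Theorem 2

By (1) and clipping, the excess risk is at most $C$ times the sum of the squared errors of the two averages. If $\hat h=0$, its expectation is at most $C(\epsilon^2+1/(Nn))$, which suffices in the cases where $\hat h=0$ is used. So assume $\mathcal E\ge\mathcal E_0$ and $Ns\epsilon^2>1$.

Fix $\tau\in(0,1)$. Note that $\mathcal E\le\sqrt{n\Lambda}\le n$. If $c_0$ is small and $\mathcal E_0$ is large, depending on $\tau$, then $1\le K\le m/2$, $CK^2/m\le\tau\Lambda$ and $K\sqrt{aa'}\ge c\mathcal E$. Lemma 4 gives
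$$|1-\mathbb E[u\hat h]|\le2e^{-c\mathcal E},\qquad V:=\operatorname{Var}(u\hat h)\le\frac Cs\big(1+e^{\tau\Lambda-c\mathcal E}\big).\tag{8}$$

By (2) and independence,
$$\mathbb E\hat\mu_i-\mu_i=(y-\mu_i)\big(1-\mathbb E[u\hat h]\big).\tag{9}$$
The variable $X=\hat v-\hat y\hat u$ is independent of $\hat h$, with $|\mathbb EX|\le C|u|$ and $\operatorname{Var}X\le C/n$. Since $|u|\ge\gamma/2$,
$$\operatorname{Var}\hat\mu_i\le\frac Cn+2\operatorname{Var}(X)\,\mathbb E\hat h^2+2(\mathbb EX)^2\operatorname{Var}\hat h\le C\Big(\frac1s+V+\frac Vs\Big).\tag{10}$$
The same argument applies to $\hat\gamma_i$.

Take $\tau=1/4$. Each average has squared bias at most $C\epsilon^2e^{-c\mathcal E}$ and variance at most
$$\frac C{Ns}\Big(1+\frac1s\Big)\big(1+e^{\Lambda/4-c\mathcal E}\big).$$
If $s\ge1$, this is at most $C/(Ns)+C\epsilon^2e^{-c\mathcal E}$, because $e^\Lambda=e+N\epsilon^2$.

If $s<1$, then $N\epsilon^2>1$, so $1/N\le4\epsilon^2e^{-\Lambda}$. Also $1\le\mathcal E\le\Lambda$, and $\mathcal E\ge1$ implies $1/s\le\Lambda^3$. The variance is then at most $C\epsilon^2\Lambda^6e^{-3\Lambda/4}\le C\epsilon^2e^{-\mathcal E/2}$. ∎

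### A.3 Proof of Theorem 3

The hypotheses give $\mathcal E\to\infty$, $\mathcal E=o(\Lambda)$, $N\epsilon^2\sim e^\Lambda$, $R=\sqrt{\Lambda/n}\to0$ and $\gamma=o(R)$. Fix $\eta\in(0,1/2)$. Constants may depend on $\eta$, which tends to zero at the end.

*Lower bound.* Set
$$\lambda=R/\eta,\qquad \omega=\operatorname{arsinh}\eta,\qquad k=\lceil(1+2\eta)\Lambda/(2\omega)\rceil.$$
Lemma 2(b) gives $\sigma$ with $\log(1/\kappa)\le(1+o(1))(1+2\eta)(\eta/\omega)\,\mathcal E$. In particular, $N\kappa^2\to\infty$.

Let $G\subset[-\lambda,\lambda]$ be an $\eta R$-net of bounded size consisting of admissible points. It exists because $\gamma=o(R)$. Define $\pi_\pm$ from $\sigma$ as in Step 3, and mix each in equal parts with the uniform prior on $\{\pm\epsilon\}\times G$. This halves both $\kappa$ and $\mathbf m_+-\mathbf m_-$. It also ensures $\mathbf m_-\ge c\,\mathbf p_{\epsilon,g'}$ for all $g'\in G$.

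Let $b_0=\max\{2\epsilon,1/\Lambda\}$, which tends to zero. Since $\|\phi'\|_\phi=1$, equation (6) gives
$$\|p_{b,g}-p_{\epsilon,g'}\|_{p_{\epsilon,g'}}\le|g-g'|+o(R),$$
uniformly over $\theta\in\Theta$, $g'\in G$, and complex $|b|\le b_0$, $|g|\le2\lambda$.

Every point of the ellipse $\Gamma=\{\lambda\cos(\alpha+\mathrm i\omega):\alpha\in\mathbb R\}$ lies within $\lambda\sinh\omega=R$ of $[-\lambda,\lambda]$, and so within $(1+\eta)R$ of $G$. Successive integration as in Step 2 gives, for $g\in\Gamma$,
$$\|\mathbf p_{b,g}\|^2_{\mathbf m_-}\le Ce^{((1+\eta)^2+o(1))\Lambda}.$$
Cauchy's estimate on $|b|=b_0$ bounds the norm of $F(g)$ by $3\epsilon/b_0\le3\epsilon\Lambda$ times the square root of this quantity. Eventually, therefore, $\|F(g)\|^2_{\mathbf m_-}\le\epsilon^2e^{(1+3\eta)\Lambda}$ on $\Gamma$.

Expand $F$ in the polynomials $T_l(g/\lambda)$. Shifting the Fourier integral of $F(\lambda\cos\alpha)$ to $\operatorname{Im}\alpha=\omega$ bounds the norm of the $l$th coefficient by $2e^{-\omega l}\max_\Gamma\|F\|_{\mathbf m_-}$. The measure $\sigma-\kappa\delta_0$ has total variation at most $2$ and annihilates polynomials of degree at most $2k$. Since $F(0)=0$,
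$$N\chi^2(\mathbf m_+\|\mathbf m_-)\le Ce^{(2+3\eta)\Lambda-4k\omega}\le Ce^{-\eta\Lambda}\to0.$$
Lemma 3 gives $\mathcal R\ge c\epsilon^2\kappa^2$. As $\eta\to0$, the factor $(1+2\eta)\eta/\omega$ tends to $1$.

*Upper bound.* Modify Algorithm 2 as follows. Spend $m=\lfloor(1-\eta)n/2\rfloor$ pairs $(Z_-,Z_+)$ on $\hat h$, and divide the remaining samples among the other five batches. The variable $U$ has variance $\varsigma^2=\frac12+O(\epsilon)$, and we do not rescale it. With $a=(1-\epsilon)\gamma$, use the polynomial
$$H(x)=\frac{T_{2K}(\eta\sqrt{x^2-a^2})}{T_{2K}(\mathrm i\eta a)},\qquad 2K\eta\sim(1-\eta)\sqrt{n\Lambda}.$$
Then $K=o(m)$. Since $a\le|u|\le1/4$,
$$|H(u)|\le1/\cosh(2K\operatorname{arsinh}(\eta a))=e^{-(1-\eta+o(1))\mathcal E}.\tag{11}$$

For every complex $\zeta$, one square root of $\zeta^2-a^2$ is within $a$ of $\zeta$. Lemma 5 below therefore gives
$$|H(\zeta)|\le e^{W(|\zeta-u|+2a)},\qquad W=2K\eta/\sqrt{1-\eta^2}.$$

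Let $h_j=h^{(j)}(u)/j!$. One of the two circles about $u$ with radii $j/W$ and $j/W+2a$ stays at distance at least $a$ from zero. On it $|u/\zeta|\le3+j$, because eventually $Wa\ge1$. Cauchy's estimate gives
$$|uh_j|\le2(3+j)e^{4Wa}(eW/j)^j.$$
Insert this in identity (14) below, and use $\binom mj\ge(m-2K)^j/j!$ and $j!\le e\sqrt j\,(j/e)^j$. With $x=W^2\varsigma^2/(m-2K)\sim\Lambda/(1+\eta)$, we obtain
$$V\le Ce^{8Wa}\sum_{j\ge1}\frac{j^3x^j}{j!}\le e^{\Lambda/(1+\eta)+o(\Lambda)}.$$
By (10) and $1/s\le\Lambda$, the variance of each average is at most $\epsilon^2e^{-\eta\Lambda/(1+\eta)+o(\Lambda)}$. This is negligible because $\mathcal E=o(\Lambda)$. Equations (9) and (11) now give $\mathcal R\le\epsilon^2e^{-(2-2\eta+o(1))\mathcal E}$. ∎

### A.4 Proof of Theorem 4

Since $\mathcal L$ is bounded, we may assume that $N$ is large and that $\Delta:=(\gamma^{-1}N^{-1/3})^{1/2}\le1$.

*Step 1: an identity for the gradient.* Fix a client and a model $\theta$. Write $P_j,D_j$ for the contaminated and clean expectations at $\vartheta_j$, and $P_\theta$ for the contaminated expectation at $\theta$. Put $\bar P=(P_1+P_2)/2$ and $\bar D=(D_1+D_2)/2$. Define
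$$\psi(z)=\nabla_\theta\ell(z;\theta),\qquad J=\nabla_{\theta'}P_{\theta'}\ell(\cdot;\theta)\big|_{\theta'=\theta}.$$
Since $Q_i$ does not depend on the model,
$$\nabla\mathcal L_i(\theta)=\bar P\psi+\xi_2+(1+\xi_1)\big[(P_\theta-\bar P)\psi+J\big],\tag{12}$$
where $\xi_1=1/w-1$ and $\xi_2=(\bar D-\bar P)\psi$ are both $O(\epsilon)$.

Let $x=\nu^\top z$ and $x_j=\nu^\top f_i(\vartheta_j)$. Then
$$u_{jk}:=(P_j-P_k)x=w(x_j-x_k),\qquad v_{jk}:=(P_j-P_k)x^2=u_{jk}(x_j+x_k).$$
Let $\psi^*=x\psi-\partial_\nu\psi$, using any bounded Borel version of the weak derivative. Gaussian integration by parts gives $D_j\psi^*=x_jD_j\psi$. Substitution then verifies
$$\xi_1=\frac{v_{13}u_{23}-v_{23}u_{13}-u_{12}u_{13}u_{23}}{u_{12}u_{13}u_{23}},\qquad
\xi_2=\frac{u_{12}(P_1-P_2)\psi^*-\frac12v_{12}(P_1-P_2)\psi-u_{12}^2\bar P\psi}{u_{12}^2}.\tag{13}$$

*Step 2: the local estimate.* In (13), replace each factor in a numerator by a sample mean, and each factor $1/u_{jk}$ by a reciprocal estimate. Every factor gets its own batch of size proportional to $n$. All the statistics have bounded variance by Assumption 1, so (8) applies. Take $\tau=1/100$. If $\mathcal E<\mathcal E_0$, set $\hat\xi_1=\hat\xi_2=0$ instead.

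By independence, $\mathbb E\hat\xi_l$ is $\xi_l$ times at most three factors $1+O(e^{-c\mathcal E})$. Its bias is thus $O(\epsilon e^{-c\mathcal E})$, which also holds when $\mathcal E<\mathcal E_0$.

For the second moments, we use $|v_{jk}|\le C|u_{jk}|$, $1/s\le\Lambda^3$ and $e^\Lambda\le N$. Together with (8), these give
$$\mathbb E(\hat u_{jk}\hat h_{jk})^2+\mathbb E(\hat v_{jk}\hat h_{jk})^2+\gamma^2\,\mathbb E\hat h_{jk}^2\le CN^{1/50}.$$
In each monomial of (13), all but at most one of the reciprocals can be paired with a factor $u_{jk}$ or $v_{jk}$ with the same indices. Hence $\mathbb E\|\hat\xi_l\|^2\le C\gamma^{-2}N^{1/12}$.

Estimate the other terms of (12) from further batches. For $J$, use coordinate differences of step $\Delta$ directed into the cube. The map $\theta'\mapsto P_{\theta'}\ell(\cdot;\theta)$ has bounded first and second derivatives, as one sees by differentiating the Gaussian density. So the estimate of $J$ has bias $O(\Delta)$ and second moment $O(\Delta^{-2})$. The resulting gradient estimate satisfies
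$$\|\mathbb E\hat g_i-\nabla\mathcal L_i(\theta)\|\le C(\epsilon e^{-c\mathcal E}+\Delta),\qquad \mathbb E\|\hat g_i\|^2\le C\gamma^{-2}N^{1/12}\Delta^{-2}=C\Delta^2N^{3/4}.$$

*Step 3: descent.* Run $T=\lceil(A/\rho)\log N\rceil$ rounds. In round $t$, choose $\lceil N^{3/4}\rceil$ unused clients uniformly at random and average their estimates to get $\hat g^t$. Let $\theta^{t+1}$ be the projection of $\theta^t-\hat g^t/A$ onto $\Theta$.

The true local gradients are bounded. Conditional on the past, their mean over the unused clients is within $O(TN^{-1/4})$ of $\nabla\mathcal L(\theta^t)$. Sampling the group adds variance $O(N^{-3/4})$. Combining this with Step 2,
$$\mathbb E\|\hat g^t-\nabla\mathcal L(\theta^t)\|^2\le C(\epsilon^2e^{-c\mathcal E}+\Delta^2).$$

The exact step $\tilde\theta=\theta^t-\nabla\mathcal L(\theta^t)/A$ lies in $\Theta$, so $\|\theta^{t+1}-\tilde\theta\|\le\|\hat g^t-\nabla\mathcal L(\theta^t)\|/A$. Smoothness and completing the square give
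$$\mathcal L(\theta^{t+1})\le\mathcal L(\theta^t)-\frac{\|\nabla\mathcal L(\theta^t)\|^2}{2A}+\frac{\|\hat g^t-\nabla\mathcal L(\theta^t)\|^2}{2A}.$$
By the PL condition, the expected gap contracts by a factor $1-\rho/A$ in each round, up to the last term. Iterating and using $(1-\rho/A)^T\le1/N$ completes the proof. ∎

### A.5 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $d_\pm(z)=(\phi(z\pm\beta)-\phi(z\mp\beta))_+$. Both functions have the same mass $m_0\le\beta$. Define probability densities
$$Q_\pm=\big[wd_\pm+(\epsilon-wm_0)\phi\big]/\epsilon.$$
For either sign,
$$w\phi(z\mp\beta)+\epsilon Q_\pm(z)=w\max\{\phi(z-\beta),\phi(z+\beta)\}+(\epsilon-wm_0)\phi(z).$$
Calling this density $p_0$ gives (3). For standard normal $Y$,
$$\int z^4d_\pm\,dz=\int_{-\beta}^\beta4\,\mathbb E(Y+t)_+^3\,dt\le8\beta\big(\mathbb E(Y+\tfrac12)^4\big)^{3/4}\le27\beta.$$
The fourth moment of $Q_\pm$ is therefore at most $27+3$. ∎

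**Proof of Lemma 2.** Let $x_0,\dots,x_k$ be the extremal points of $T_k$ mapped affinely to $[\gamma,\lambda]$, with Lagrange basis polynomials $L_j$. Then $q(0)=\sum_jL_j(0)q(x_j)$ whenever $\deg q\le k$. The signs of $L_j(0)$ alternate. Taking $q$ to be the mapped Chebyshev polynomial gives
$$\frac1\kappa:=\sum_j|L_j(0)|=T_k\Big(\frac{\lambda+\gamma}{\lambda-\gamma}\Big)=\cosh\big(2k\operatorname{artanh}\sqrt{\gamma/\lambda}\big).$$
The measure $\sigma=\kappa\sum_jL_j(0)\delta_{x_j}$ proves (a). For (b), apply (a) on $[\gamma^2,\lambda^2]$ and split each atom equally between $\pm\sqrt{x_j}$. ∎

**Proof of Lemma 3.** We may assume that the algorithm takes exactly $n$ samples from each client. Draw the clients' parameters independently from $\pi_\pm$, and let $\mathbb P_\pm$ be the resulting law.

Given the algorithm's random seed, each choice of client and model is a function of earlier samples. The density of the transcript is therefore a product of $N$ factors. The $i$th is the mixture likelihood of client $i$'s samples at the models deployed there. So the log-likelihood ratio is a sum of $N$ terms.

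Generate the samples from independent uniform seeds. Condition on the algorithm's seed and on the parameters and seeds of all clients other than $i$. The models deployed at client $i$ then follow a policy, and under $\mathbb P_+$ its samples have density $\mathbf m_+$ for that policy. The conditional mean of the $i$th term is $\mathrm{KL}(\mathbf m_+\|\mathbf m_-)\le1/(8N)$.

The transcripts thus have KL divergence at most $1/8$ and total variation distance at most $1/4$. Hence
$$\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge\tfrac34.$$
Chebyshev's inequality gives $\mathbb P_\pm(\pm\bar\mu<\epsilon\kappa/2)\le4/(N\kappa^2)\le1/8$. So under one of the two priors, with probability at least $1/4$, both $|\bar\mu|\ge\epsilon\kappa/2$ and $\bar\mu\hat\theta\le0$. Apply (5). ∎

**Proof of Lemma 4.** Independence gives $\mathbb E\hat h=h(u)$. Let $q(x)=(x-a)(x+a')$. The hypotheses give $0\le q(u)\le2$, so
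$$|H(u)|\le\delta:=\frac1{T_K(1+aa'/8)}=\frac1{\cosh\big(2K\operatorname{arsinh}(\sqrt{aa'}/4)\big)}\le2e^{-K\sqrt{aa'}/3}.$$

*Variance identity.* Let $h_j=h^{(j)}(u)/j!$ and $\varsigma^2=\operatorname{Var}U_1$. A symmetric multi-affine polynomial is determined by its values on the diagonal. Therefore
$$\hat h=\sum_jh_j\binom mj^{-1}\sum_{|S|=j}\prod_{t\in S}(U_t-u).$$
This is Hoeffding's decomposition. The products are orthogonal, so
$$\operatorname{Var}\hat h=\sum_{j=1}^{2K-1}h_j^2\,\varsigma^{2j}\Big/\binom mj.\tag{14}$$

*Growth of $H$ near $u$.* Let $|\zeta-u|\le r$. Put $t_0=\sqrt{q(u)}/4\le1/2$ and $t=\sqrt{q(\zeta)}/4$, with $\operatorname{Re}t\ge0$. From $q'(u)^2=(a+a')^2+4q(u)$ we get $|q'(u)|\le2a'+8t_0$. Hence
$$|t^2-t_0^2|\le(2a'r+r^2)/16+rt_0/2.$$
Since $|t+t_0|\ge\max\{|t-t_0|,t_0\}$, this implies
$$|t-t_0|\le\tfrac14\sqrt{2a'r+r^2}+\tfrac r2\le\sqrt{a'r}+r.$$
Now $|T_K(1-2t^2)|=|T_{2K}(t)|$, so Lemma 5 gives
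$$|H(\zeta)|\le M(r):=\delta\, e^{3K(\sqrt{a'r}+r)}.$$

*Taylor coefficients.* If $r\le|u|/2$, then $|u/\zeta|\le2$ on the circle of radius $r$ about $u$. Otherwise $|u/\zeta|\le1$ on the circle of radius $4r$. In both cases, Cauchy's estimate gives $|uh_j|\le2(1+M(4r))r^{-j}$.

Choose $r_j=\varrho_j+10^{-4}a$ with $\varrho_j=2\sqrt{j/m}$. Using $6\sqrt{a'\varrho_j}\le a'/12+108\varrho_j$ and $a'\le\sqrt{aa'}+K/m$, we get
$$6\sqrt{a'r_j}+12r_j\le\frac{\sqrt{aa'}}6+\frac K{12m}+120\varrho_j.$$
Also $120K\varrho_j\le j/2+CK^2/m$. Consequently,
$$M(4r_j)^2\le4\exp\big(j+CK^2/m-K\sqrt{aa'}/3\big).$$
Finally, $\binom mj\ge(m/j)^j$ gives $r_j^{-2j}/\binom mj\le Cj4^{-j}/(ma^2)$. Substitute these bounds in (14) and use $\sum_jj(e/4)^j<\infty$. ∎

### A.6 An Additional Lemma

**Lemma 5.** For real $|t_0|<1$ and complex $t$, we have $|T_l(t)|\le\exp\big(l|t-t_0|/\sqrt{1-t_0^2}\big)$.

*Proof.* Write $t=\cos(\alpha+\mathrm i\omega)$. Then $|T_l(t)|\le e^{l|\omega|}$ and $2\cosh\omega=|1+t|+|1-t|$. For $x>0$ we have $|x+\zeta|\le x+\operatorname{Re}\zeta+|\zeta|^2/(2x)$. Apply this with $x=1\pm t_0$ and $\zeta=\pm(t-t_0)$, and add the two inequalities:
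$$2+\omega^2\le2\cosh\omega\le2+|t-t_0|^2/(1-t_0^2).\qquad∎$$
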